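\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newcommand{\lo}{\ensuremath{\mathrm{lo}}}
\newcommand{\hi}{\ensuremath{\mathrm{hi}}}

\begin{document}

\title{Updating optimal prefix-free codes,\\with and without alphabetic order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider maintaining an exactly optimal binary prefix-free code for $\sigma$ characters whose integer frequencies are bounded by a polynomial in $\sigma$, when each update changes one frequency arbitrarily.  If the code must be alphabetic then, assuming the Orthogonal Vectors hypothesis, this takes $\sigma^{1 - o (1)}$ amortized time per operation, so rebuilding from scratch is essentially optimal.  If it need not be alphabetic then $\sigma^{o (1)}$ deterministic worst-case time suffices, improving on the previous amortized bound of $\tilde{O} (\sigma^{3 / 4})$.
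\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose we keep an integer frequency $w_i$ for each character $i$ in $\{1, \ldots, \sigma\}$, with the frequencies summing to at most a known bound $n \geq \sigma$, and from time to time one of them is given a new value.  After each such update we want to encode with a binary prefix-free code whose codeword lengths $\ell_i$ minimize the cost $\sum_i w_i \ell_i$.  We may also insist that the code be alphabetic, so that comparing codewords is equivalent to comparing characters.  An optimal code of either kind can be built from scratch in $O (\sigma \log \sigma)$ time.  Can we do substantially better than that, and does the answer depend on which kind we want?

Gagie's adaptive alphabetic coder~\cite{Gag21} avoids this question by using a sub-optimal construction and rebuilding its code after each block of input.  As he points out, this leaves aside a problem posed by Bruno, De Prisco and Vaccaro~\cite{BDV25}, who asked for an efficient way to update optimal alphabetic codes when the characters' probabilities change.

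We show that for general updates the two kinds of code behave about as differently as they could.  Section~\ref{sec:bounds} surveys what was known.  In Sections~\ref{sec:reduction} and~\ref{sec:hardness} we prove that, for every $\epsilon > 0$, maintaining an optimal alphabetic code in $O (\sigma^{1 - \epsilon})$ amortized time per operation would refute the Orthogonal Vectors hypothesis, and thus the Strong Exponential Time Hypothesis.  This holds even if $n \in O (\sigma^3)$, no update changes a frequency by more than $\sigma$, and we ask only for the length of the last character's codeword.  In Sections~\ref{sec:algorithm} and~\ref{sec:analysis} we maintain an optimal code without the alphabetic constraint in
\[2^{O \left( \sqrt{\log n \log \log n} \right)}\]
worst-case time per update, which is $\sigma^{o (1)}$ when $n \in \sigma^{O (1)}$, and $O (\log n)$ time per character for encoding and decoding.  Our model is the word-RAM with words of $\Theta (\log n)$ bits, and $\lg$ denotes $\log_2$.

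Our lower bound is conditional, and it says nothing about the special case in which frequencies change only by $\pm 1$.  Our upper bound is unconditional, but it does not help when frequencies are exponentially large.  It also hides large powers of $\log n$, and we make no claim that the algorithm is practical.

\section{Previous bounds}
\label{sec:bounds}

In 1952 Huffman~\cite{Huf52} showed that we obtain an optimal prefix-free code by repeatedly merging the two lightest nodes.  Work by Faller~\cite{Fal73} and Gallager~\cite{Gal78} led in 1985 to Knuth's algorithm~\cite{Knu85}, later refined by Vitter~\cite{Vit87}, which restores optimality after a frequency changes by $\pm 1$.  It spends constant time per bit of the affected codeword, so $O (\log n)$ time in all, but simulating a large change by unit steps can be slower than starting over.

Sublinear bounds for arbitrary changes appeared only in 2026, when Seddighin and Seddighin~\cite{SS26} achieved $O (\sigma^{3 / 4} \log^6 n)$ amortized time per insertion or deletion of a frequency.  They also achieved $\tilde{O} (\sigma^{1 / 2})$ amortized time when polynomially bounded frequencies are only inserted, and $\tilde{O} (\sigma^{0.9985})$ amortized time for frequencies of any size with unit-cost arithmetic.  We improve the first two of these bounds for polynomially bounded frequencies, but not the third.  Like them, we start from Larmore and Hirschberg's~\cite{LH90} formulation of coding as a problem about collecting coins.  Seddighin and Seddighin show that a \emph{fixed} set of coins can be preprocessed in nearly linear time so that a cheapest subset of any given total size can be found in polylogarithmic time.  Storing all of the thresholds we define in Section~\ref{sec:algorithm} would give an oracle of that kind.  What is new here is a recursive decomposition of queries that lets us store and recompute only a few thresholds for each set of coins.

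For alphabetic codes, Gilbert and Moore~\cite{GM59} gave a cubic-time construction in 1959.  In 1971 Hu and Tucker~\cite{HT71} gave a greedy one, which can be implemented in $O (\sigma \log \sigma)$ time~\cite[Section 6.2.2]{Knu98}.  We rely on their theorem, in the following form.  Write positive real weights $w_1, \ldots, w_\sigma$ in a row as \emph{square} nodes, and call two nodes \emph{compatible} if no square lies strictly between them.  While there is more than one node, choose a compatible pair of minimum total weight (the leftmost, in case of ties), replace its left member by a \emph{circle} with that total weight, and delete its right member.  Then the sum of the weights of all the circles created is the cost of an optimal alphabetic code.

In 1999 Belal, Selim and Arafat~\cite{BSA99} showed how to insert or delete a leaf of an optimal alphabetic tree in $O (\sigma)$ time, provided it is no heavier than its heavier neighbour.  Much faster updates are possible if we give up exact optimality, as in Mehlhorn's trees~\cite{Meh81} from 1981, Golin et al.'s trees~\cite{GILMN18} from 2018 and Gagie's coder~\cite{Gag21}.  We know of no previous polynomial lower bound that applies to data structures which may represent an optimal alphabetic code implicitly.

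The Orthogonal Vectors (OV) problem is to decide, given two sets $X, Y \subseteq \{0, 1\}^d$ of $M$ vectors each, whether $x \cdot y = 0$ for some $x \in X$ and $y \in Y$.  The OV hypothesis says that for no $\epsilon > 0$ can a bounded-error randomized algorithm solve this problem in $M^{2 - \epsilon} d^{O (1)}$ time.  In 2005 Williams~\cite{Wil05} showed that it follows from the (randomized) Strong Exponential Time Hypothesis~\cite{IP01}.  Abboud and Vassilevska Williams~\cite{AV14} used such hypotheses systematically to bound the update times of dynamic problems.  Two devices at the end of our proof, splitting the input to absorb preprocessing and undoing updates to avoid decrements, are standard in that literature.  Table~\ref{tab:bounds} compares our bounds with the earlier ones.

\begin{table}[t]
\begin{center}
\caption{Time per update for exactly optimal codes when $n \in \sigma^{O (1)}$, without the alphabetic constraint (above) and with it (below).  The last row is a lower bound on the time per operation and assumes the OV hypothesis.}
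\label{tab:bounds}

\bigskip

\begin{tabular}{r|cc}
authors & updates & time\\
\hline\\[-1.5ex]
Huffman~\cite{Huf52} & arbitrary & $O (\sigma \log \sigma)$\\
Knuth~\cite{Knu85} & $\pm 1$ & $O (\log \sigma)$\\
Seddighin and Seddighin~\cite{SS26} & insertions & $\tilde{O} (\sigma^{1 / 2})$ amortized\\
Seddighin and Seddighin~\cite{SS26} & arbitrary & $\tilde{O} (\sigma^{3 / 4})$ amortized\\
Theorem~\ref{thm:upper} & arbitrary & $2^{O (\sqrt{\log \sigma \log \log \sigma})}$\\[1ex]
\hline\\[-1.5ex]
Hu and Tucker~\cite{HT71,Knu98} & arbitrary & $O (\sigma \log \sigma)$\\
Belal et al.~\cite{BSA99} & restricted & $O (\sigma)$\\
Theorem~\ref{thm:lower} & by at most $\sigma$ & $\sigma^{1 - o (1)}$ amortized
\end{tabular}
\end{center}
\end{table}

\section{Reduction}
\label{sec:reduction}

Given vectors $x_1, \ldots, x_N \in \{0, 1\}^d$, we construct $O (N d)$ frequencies such that, for any vector $y$, we can make at most $2 d$ updates and then read from an optimal alphabetic code whether $y$ is orthogonal to some $x_j$.  The construction has two parts.  First come $2 d$ gadgets, in which the alphabetic constraint makes characters pair up separately in each gadget, and one update shifts all of a gadget's pairs.  Then comes a sorted tail, which makes the remaining merges compute a maximum.

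We assume $N = 2^h \geq 2$ and that $d \geq 2$ is also a power of 2, and we set $a_j = 16 N + 4 j$.  There is one gadget for each coordinate $i \in \{1, \ldots, d\}$ and bit $c \in \{0, 1\}$.  Writing $\beta_j = 1 - c \cdot x_j [i]$ for $1 \leq j \leq N$, it consists of $2 N + 2$ consecutive characters with frequencies
\[\ast,\ \ a_1 - \beta_1,\ a_1 + \beta_1,\ \ a_2 - \beta_2,\ a_2 + \beta_2,\ \ \ldots,\ \ a_N - \beta_N,\ a_N + \beta_N,\ \ a_{N + 1}\,.\]
The first frequency $\ast$ is either $a_0$, in which case the gadget is \emph{on}, or $a_{N + 1}$, in which case it is \emph{off}.  These $2 d$ frequencies are the only ones we ever update.  To represent $y$ we turn gadget $(i, c)$ on if $y [i] = c$ and off otherwise, so exactly $d$ gadgets are on.  The sum of $\beta_j$ over the gadgets that are on is then
\[g_j = d - x_j \cdot y \in \{0, \ldots, d\}\,,\]
so $g = \max_j g_j$ is equal to $d$ if and only if $y$ is orthogonal to some $x_j$.

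We place the gadgets one after another and follow them with the tail.  Let
\[u_{k, j} = 4^{k + 1} d \left( 16 N + 3 + 2^{k + 2} j \right)\,.\]
For $k = 0, \ldots, h - 1$ in turn, the tail has characters with frequencies $u_{k, -1}, u_{k, 0}, \ldots, u_{k, N / 2^k + 1}$.  It ends with one more character, of frequency $u_{h, 1} + t$, where $t \in [0, d]$ is a real parameter that we fix later.  Altogether there are
\[\sigma = 4 d (N + 1) + 2 N + 3 h - 1 \in \Theta (N d)\]
characters.

\section{Analysis of the reduction}
\label{sec:hardness}

We follow Hu and Tucker's algorithm on the frequencies representing $y$; nothing we say depends on how it breaks ties.  Say that a node has \emph{scale} $s$, where $s$ is a power of 2, if its weight is in $[14 N s, 28 N s)$.  Nodes of smaller scale are lighter, and merging two nodes of scale $s$ gives a node of scale $2 s$.  The gadgets' squares have scale 1.  The squares $u_{k, j}$ in the tail have scale $4^{k + 1} d$, because $- 2 N \leq 2^{k + 2} j \leq 6 N$ for them, and the last square has scale $4^{h + 1} d$.  In particular, the tail is strictly increasing.

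A pair that includes a circle or a square of the tail weighs at least $3 a_0$, which is more than $2 a_{N + 1}$.  On the other hand, two gadget squares that are consecutive among the remaining squares are compatible and weigh at most $2 a_{N + 1}$ together.  The number of gadget squares is even, so the algorithm begins by pairing them all with each other.

To see how it pairs them, call a gadget square a \emph{wall} if its weight is $a_{N + 1}$, and call the other remaining squares of a gadget its \emph{run}.  Each run is non-decreasing and its squares are lighter than walls.  We claim that, among the remaining squares, every non-empty run is always immediately followed by a wall.  This is true initially.  While it is true, squares from different runs are incompatible, so each step is of one of three kinds:
\begin{itemize}
\item It uses a square from a run with at least two squares.  The first two squares of that run are lighter together than any square of the run and a wall, so the step merges two squares of the run, with its two smallest weights.
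\item It uses the only square of a run, and merges it with a wall.  That square had a wall immediately after it and either a wall or no square before it, so every other non-empty run is still followed by a wall.
\item It merges two walls.  Then all runs are empty, since otherwise the last square of a run and the wall after it would be a lighter pair.
\end{itemize}
In each case the claim remains true.  Therefore each run is paired off in sorted order, a leftover square is paired with a wall, and the remaining walls are paired with each other.

Set $\beta_0 = \beta_{N + 1} = 0$ in every gadget, and $g_0 = g_{N + 1} = 0$.  A gadget that is on starts with a run of $2 N + 1$ squares and yields circles of weights
\[a_j + a_{j + 1} + \beta_j - \beta_{j + 1} \qquad (0 \leq j \leq N)\,.\]
A gadget that is off starts with a run of $2 N$ squares and yields circles of weights $2 a_1, \ldots, 2 a_N$.  Of the $3 d$ walls, $d$ are paired with leftover squares and the others yield $d$ circles of weight $2 a_{N + 1}$.  Thus the circles fall into $N + 1$ groups of $2 d$, where for $0 \leq j \leq N$ the $j$th group has its weights in $(2 a_j, 2 a_{j + 1}]$ and has total weight
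\begin{equation}
d (a_j + a_{j + 1}) + 2 d a_{j + 1} + g_j - g_{j + 1} = u_{0, j} + g_j - g_{j + 1}\,.
\label{eq:groups}
\end{equation}

From now on all the circles are to the left of all the squares, which are strictly increasing.  In such a row, a lightest pair of nodes can be found among two circles, a circle and the first square, or the first two squares.  All of these pairs are compatible, every other compatible pair is heavier than the first two squares, and merging one of them preserves the form of the row.  The algorithm therefore always merges two lightest nodes, as Huffman's does.  In particular, if the smallest scale present has an even number of nodes, then the next steps pair those nodes off in sorted order.

For $0 \leq k \leq h$ and $1 \leq j \leq N / 2^k$, let $g_{k, j}$ be the maximum of $g_{(j - 1) 2^k + 1}, \ldots, g_{j 2^k}$, and let $g_{k, j} = 0$ for all other integers $j$.  We show by induction on $k$ that every scale below $4^{k + 1} d$ is paired off in this way, after which the circles have weights
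\begin{equation}
u_{k, j} + g_{k, j} - g_{k, j + 1} \qquad (0 \leq j \leq N / 2^k)\,.
\label{eq:invariant}
\end{equation}
For $k = 0$ this follows from~(\ref{eq:groups}): no square has any of the scales $2, 4, \ldots, 2 d$, so $\lg (2 d)$ rounds of pairing merge each group into one circle.

Suppose~(\ref{eq:invariant}) holds for some $k < h$ and let $m = N / 2^k$, which is even.  The nodes of scale $4^{k + 1} d$ are those $m + 1$ circles and the $m + 3$ squares $u_{k, -1}, \ldots, u_{k, m + 1}$.  Consecutive squares differ by at least $16 d$ and the $j$th circle is within $d$ of $u_{k, j}$.  Their weights in sorted order are therefore
\[\hi_{-1},\ \lo_0, \hi_0,\ \lo_1, \hi_1,\ \ldots,\ \lo_m, \hi_m,\ \lo_{m + 1}\,,\]
where
\begin{eqnarray*}
\lo_j & = & u_{k, j} + g_{k, j} - \max (g_{k, j}, g_{k, j + 1})\,, \\
\hi_j & = & u_{k, j} + \max (g_{k, j}, g_{k, j + 1}) - g_{k, j + 1}\,.
\end{eqnarray*}
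Their number $2 m + 4$ is a multiple of 4 and no square has the next scale, so two rounds of pairing merge them four at a time.  For $0 \leq j \leq m / 2$, the $j$th resulting circle weighs
\begin{eqnarray*}
\lefteqn{\hi_{2 j - 1} + \lo_{2 j} + \hi_{2 j} + \lo_{2 j + 1}} \\
& = & 4 u_{k, 2 j} + \max (g_{k, 2 j - 1}, g_{k, 2 j}) - \max (g_{k, 2 j + 1}, g_{k, 2 j + 2}) \\
& = & u_{k + 1, j} + g_{k + 1, j} - g_{k + 1, j + 1}\,,
\end{eqnarray*}
which completes the induction.

When $k = h$ three nodes remain, of weights $u_{h, 0} - g$, $u_{h, 1} + g$ and $u_{h, 1} + t$.  The last two circles together weigh twice the sum of these three weights minus the largest of them.  For each earlier scale $s$, the circles made from nodes of scale $s$ weigh as much in total as the original squares of scale at most $s$.  That total depends only on $N$, $d$ and $s$, because the terms $\pm \beta_j$ cancel and exactly $d$ gadgets are on.  By Hu and Tucker's theorem, then, an optimal alphabetic code has cost
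\begin{equation}
F (t) = C + 2 t - \max (g, t)\,,
\label{eq:cost}
\end{equation}
where $C$ depends only on $N$ and $d$.  We can find $C$ by running their algorithm once on all-zero vectors.

Now fix $t = d - 1 / 2$.  By~(\ref{eq:cost}), the optimal cost tells us whether $g = d$.  So does the length $\ell$ of the last character's codeword in any optimal alphabetic code.  Indeed, using that same code for other values of the parameter shows that $F (t \pm 1 / 2) \leq F (t) \pm \ell / 2$.  Since $F$ is linear on $[d - 1, d]$, its slope there must be $\ell$, so $\ell = 2$ if $g = d$ and $\ell = 1$ otherwise.  We double all the frequencies to make them integers.  Their sum is in $O (N^3 d) \subseteq O (\sigma^3)$, and turning a gadget on or off changes one of them by $8 (N + 1) \leq \sigma$ and by a factor less than 2.

Finally, suppose a data structure can be initialized and perform any $q$ updates and queries in $O (\sigma^\gamma + q \sigma^{1 - \epsilon})$ time, for constants $\gamma \geq 2$ and $0 < \epsilon \leq 1$, where a query asks for the optimal cost or for $\ell$.  Given an OV instance with $M$ vectors in each set, we pad the vectors with 0s so that $d$ is a power of 2, choose a power of two $N \in \Theta (M^{1 / \gamma})$, and cover $X$ with $\lceil M / N \rceil$ lists of $N$ vectors each.  For each list we build the data structure and then, for each $y \in Y$, make at most $2 d$ updates and one query.  This solves the instance in time
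\[O \left( \frac{M}{N} \left( (N d)^\gamma + M d (N d)^{1 - \epsilon} \right) \right) \subseteq O \left( M^{2 - \epsilon / \gamma} d^\gamma \right)\,.\]
The operations do not depend on the answers, so if each answer is correct only with probability $2 / 3$ then we can take majorities over $O (\log M)$ independent copies.  If the time bound per operation is worst-case then we do not need decrements.  We start with all the gadgets on and, for each $y$, we turn $d$ of them off, make the query, and restore the memory cells that were overwritten.  We have proved our first result:

\begin{theorem}
\label{thm:lower}
Assume the OV hypothesis and let $\epsilon > 0$.  No data structure with $\sigma^{O (1)}$ preprocessing time and $O (\sigma^{1 - \epsilon})$ amortized time per operation can support updates and report the cost of an optimal alphabetic code.  The same is true for reporting the length of the last character's codeword in such a code.  This holds even for bounded-error randomized data structures, when the frequencies are positive integers with sum $O (\sigma^3)$ and each update changes one by at most $\sigma$ and by a factor less than 2.  For worst-case time bounds, it holds even when frequencies only increase.
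\end{theorem}

\noindent
An update can be simulated by deleting a character and inserting one, so the bound also applies to those operations.  It applies as well to optimal binary search trees, of which alphabetic trees are the special case with all the weight on unsuccessful searches.

\section{Algorithm}
\label{sec:algorithm}

We now drop the alphabetic constraint, and reuse some letters.  All frequencies are initially 0, and characters with frequency 0 receive no codeword, so updates include insertions and deletions.  Let $L = 2 \lceil \lg n \rceil + 1$, $\lambda = \left\lceil \sqrt{L \lg L} \right\rceil$ and $Z = \sigma + 1$.

For each character $i$ with $w_i > 0$ and each \emph{level} $k \in \{0, \ldots, L - 1\}$ we keep a \emph{coin} of \emph{size} $2^k$ and \emph{cost} $w_i Z^L + Z^k$.  The size and cost of a set of coins are the sums over its members.  The terms $Z^k$ ensure that the $L$ lowest base-$Z$ digits of a set's cost are the numbers of coins it has at each level.  When $m \geq 2$ characters have positive frequency, our aim is to find the cost of a cheapest set of size $(m - 1) 2^L$; we recall in Section~\ref{sec:analysis} how this yields an optimal code.

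The \emph{price} of a coin is its cost divided by its size.  We order the coins by price, breaking ties by level and then by character.  Since $2^L$ times a price is an integer of $O (L^2)$ bits, this is the order of distinct fixed-length keys of $O (L^2)$ bits, which we store in a binary trie.  Each node stores the number and total cost of the coins of each level below it.  With these we can find the cost of the $r$ cheapest coins of a given level below a given node by one descent.

An \emph{instance} $I = (v, j, k)$, where $v$ is a node and $0 \leq j \leq k \leq L$, consists of the coins below $v$ whose levels are in $[j, k)$.  Its \emph{height} is $k - j$ and its \emph{top coins} are those of level $k - 1$.  We write $S (I)$ for its size and $\mu (I)$ for its number of top coins.  A \emph{query} $(I, T)$ asks for the minimum cost $\Phi_I (T)$ of a subset of $I$ of size exactly $T$.  We call $T$ \emph{feasible} if there is such a subset, and set $\Phi_I (T) = \infty$ otherwise.  For feasible $T$, all the cheapest subsets have the same number $r_I (T)$ of top coins, which is a digit of $\Phi_I (T)$.

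We will see that $r_I$ is non-decreasing, so it is determined by the \emph{thresholds}
\[\theta_I (r) = \min \{T\ :\ \mbox{$T$ is feasible and $r_I (T) \geq r$}\} \qquad (1 \leq r \leq \mu (I))\,.\]
For every instance we store only the first $2^\lambda$ and the last $2^\lambda$ thresholds (or all of them, if there are fewer), in balanced search trees.  They are useful for queries near either end of the range of sizes.  We call $((v, j, k), T)$ an \emph{end query} if
\[\min \left( T,\ S (v, j, k) - T \right) < 2^k\,.\]
We answer end queries and general queries by mutual recursion.

To answer an end query $(I, T)$ with $I = (v, j, k)$, we first return $\infty$ if $T$ is not feasible.  Otherwise we look up $r = r_I (T)$ in the stored thresholds, take the $r$ cheapest top coins, and move to the instance $(v, j, k - 1)$ and the size $T - r 2^{k - 1}$.  We do this $\min (\lambda, k - j)$ times in all, treat what remains as a general query, and add the cost of the coins we took.

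A general query $(I, T)$ with $I = (v, j, k)$ is trivial if $j = k$, $v$ is a leaf, $T \leq 0$ or $T > S (I)$.  Otherwise, we descend from $v$ to the first coin of $I$ at which the cumulative size of $I$'s coins reaches $T$.  That coin's leaf and the nodes hanging off the path to it are $q \in O (L^2)$ proper descendants $v_1, \ldots, v_q$ of $v$, listed from left to right, with the leaf being $v_p$.  They partition $I$ into \emph{blocks} $1, \ldots, q$, some possibly empty.  For $j \leq i \leq k$ and $0 \leq b \leq q$, let $\rho_i (b)$ and $\kappa_i (b)$ be the size and cost of the coins with levels in $[j, i)$ in the first $b$ blocks.  By our choice of the leaf,
\begin{equation}
\rho_k (p - 1) < T \leq \rho_k (p)\,.
\label{eq:pivot}
\end{equation}
For each block $b$ we define sets of candidates $K_j (b) = \{0\}$, $K_k (b) = \{T\}$ and, for $j < i < k$,
\[K_i (b) = \left\{ t\ :\ t \equiv T \!\!\!\pmod{2^i}\ \ \mbox{and}\ \ \min \left( |t - \rho_i (b - 1)|,\ |t - \rho_i (b)| \right) < 2^i \right\}\,.\]
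Each has at most four elements.

We build a directed acyclic graph whose vertices are the pairs $(i, t)$ with $t \in K_i (b)$ for some $b$.  Such a vertex stands for the decision to take size $t$ from the levels below $i$.  For each block $b$, each pair of levels $j \leq i' < i \leq k$, each $t \in K_i (b)$ and each $t' \in K_{i'} (b)$, we set
\begin{equation}
I' = (v_b, i', i) \quad \mbox{and} \quad T' = t - t' - \left( \rho_i (b - 1) - \rho_{i'} (b - 1) \right)\,.
\label{eq:subquery}
\end{equation}
If $(I', T')$ is an end query then we answer it and add an edge from $(i, t)$ to $(i', t')$ of length
\[\kappa_i (b - 1) - \kappa_{i'} (b - 1) + \Phi_{I'} (T')\,;\]
otherwise we add no edge.  We return the distance from $(k, T)$ to $(j, 0)$.

To update a frequency, we delete the character's old coins from the trie, insert its new ones, and correct the counts and total costs at their ancestors.  We then visit those ancestors from the bottom up and recompute the stored thresholds of all their instances, finding each threshold by binary search with general queries.  This is not circular, because a general query at $v$ reads thresholds only at proper descendants of $v$.  Finally, we make one general query at the root, with levels $[0, L)$ and size $(m - 1) 2^L$.

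\section{Analysis of the algorithm}
\label{sec:analysis}

We use the following familiar fact several times:
\begin{equation}
\mbox{a set of coins of levels at most $i$, of size at least $2^i$, has a subset of size exactly $2^i$.}
\label{eq:subset}
\end{equation}
To see this, add up the coins from largest to smallest.  The running total and $2^i$ are both multiples of the next coin's size, so the total cannot jump over $2^i$.

First, for $T \geq 0$ we can find the largest feasible size $\lfloor T \rfloor_I$ not exceeding $T$ greedily, by taking as many coins as fit at each level from the top down.  Indeed, consider a subset of size $\lfloor T \rfloor_I$ with fewer top coins than the greedy choice.  Its other coins have size at least $2^{k - 1}$, since otherwise replacing them all by one more top coin would give a larger size not exceeding $T$.  By~(\ref{eq:subset}) we can exchange some of them for a top coin.  Repeating this makes the subset agree with the greedy choice at the top level, and we continue by induction.  Thus the counts stored at a node let us test feasibility.

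Second, $r_I$ is non-decreasing.  Let $X$ and $X'$ be cheapest subsets of sizes $T \leq T'$ and suppose $X$ has more top coins.  Then $X \setminus X'$ contains a top coin, and the coins of lower levels in $X' \setminus X$ have size at least $2^{k - 1}$.  By~(\ref{eq:subset}) we can trade that top coin for some of those coins without changing the size of either set.  The sum of the two costs does not change and neither can decrease, so $X$ keeps its cost while losing a top coin.  This is impossible, since the number of top coins is a digit of the cost.  It follows that $r_I (T)$ is the number of thresholds that are at most $T$, for feasible $T$.  It also follows that we can find $\theta_I (r)$ by binary search, as the least $T \in [0, S (I)]$ with $r_I (\lfloor T \rfloor_I) \geq r$, using $O (L)$ general queries.

Third, the stored thresholds suffice for end queries.  Let $T$ be feasible for an instance $I$ whose top level is $i$.  If $T < 2^{\lambda + i}$ then $r_I (T) < 2^\lambda$, so the first $2^\lambda$ thresholds determine $r_I (T)$.  If $S (I) - T < 2^{\lambda + i}$ then $\mu (I) - r_I (T) < 2^\lambda$, so the last $2^\lambda$ do.  An end query starts with $T$ or $S (I) - T$ less than $2^k$, neither quantity increases when we move down a level, and every lookup is at a level $i \geq k - \lambda$.  Hence one of the two cases always applies.

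Fourth, we show that the distance in our graph is $\Phi_I (T)$.  An edge of finite length from $(i, t)$ to $(i', t')$ corresponds to a set of coins with levels in $[i', i)$, namely all those before block $b$ and a subset of those in it.  That set has size $t - t'$ and its cost is the length of the edge.  The edges of a path from $(k, T)$ to $(j, 0)$ use disjoint ranges of levels, so together they give a subset of $I$ of size $T$.  The distance is therefore at least $\Phi_I (T)$.

For the other direction, suppose $T$ is feasible.  Among the cheapest subsets of size $T$, let $X$ be the one whose characteristic vector, in our order of the coins, is lexicographically largest.  For $j \leq i < k$ and $0 \leq b \leq q$, let
\begin{eqnarray*}
U_i (b) & = & \mbox{the size of the coins of $I \setminus X$ of levels at most $i$ in blocks $1, \ldots, b$}\,, \\
V_i (b) & = & \mbox{the size of the coins of $X$ of levels at most $i$ in blocks $b + 1, \ldots, q$}\,.
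\end{eqnarray*}
Both are non-decreasing in $i$, while $U_i$ is non-decreasing and $V_i$ non-increasing in $b$.  We cannot have both $U_i (b) \geq 2^i$ and $V_i (b) \geq 2^i$.  If we did then, by~(\ref{eq:subset}), we could replace coins of $X$ of size $2^i$ by earlier coins of the same total size.  Earlier coins have no greater prices, so this would make $X$ lexicographically larger without increasing its cost.

Let $b_i$ be the least $b \geq 1$ with $V_i (b) < 2^i$, which exists because $V_i (q) = 0$.  By the preceding argument, or because $U_i (0) = 0$ if $b_i = 1$, we have
\begin{equation}
U_i (b_i - 1) < 2^i \quad \mbox{and} \quad V_i (b_i) < 2^i\,.
\label{eq:block}
\end{equation}
In particular, $X$ contains every coin of level $i$ before block $b_i$ and none after it.  Let $t_i$ be the size of the coins of $X$ with levels below $i$.  Then $t_j = 0$, $t_k = T$ and $t_i \equiv T \pmod{2^i}$, and for $j < i \leq k$ and every $b$,
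\begin{equation}
t_i - \rho_i (b) = V_{i - 1} (b) - U_{i - 1} (b)\,.
\label{eq:difference}
\end{equation}

Consider a level $i$ with $j < i < k$ and $b_{i - 1} \neq b_i$.  Applying~(\ref{eq:block}) at levels $i - 1$ and $i$, and using the monotonicity of $U$ and $V$, we get
\begin{equation}
U_{i - 1} (b) < 2^i\ \ \mbox{and}\ \ V_{i - 1} (b) < 2^i \quad \mbox{whenever} \quad \min (b_{i - 1}, b_i) \leq b < \max (b_{i - 1}, b_i)\,.
\label{eq:between}
\end{equation}
By~(\ref{eq:difference}), $|t_i - \rho_i (b)| < 2^i$ for all such $b$.  Taking the smallest and the largest of them shows that $t_i$ belongs to both $K_i (b_{i - 1})$ and $K_i (b_i)$.

Now divide the levels $[j, k)$ into maximal intervals on which the sequence $b_j, \ldots, b_{k - 1}$ is constant.  Let $[i', i)$ be one of them and let $b$ be its block.  We have just seen that $t_i \in K_i (b)$ and $t_{i'} \in K_{i'} (b)$.  With $t = t_i$ and $t' = t_{i'}$, the number $T'$ in~(\ref{eq:subquery}) is the size of $X \cap I'$, so
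\[T' \leq V_{i - 1} (b - 1) \quad \mbox{and} \quad S (I') - T' \leq U_{i - 1} (b)\,.\]
We check that $(I', T')$ is an end query:
\begin{itemize}
\item If $i < k$ then~(\ref{eq:between}) applies to $b - 1$ or to $b$, so one of these two bounds is less than $2^i$.
\item If $i = k$ and $b > p$ then $T \leq \rho_k (b - 1)$ by~(\ref{eq:pivot}), so $V_{k - 1} (b - 1) \leq U_{k - 1} (b - 1) < 2^{k - 1}$ by~(\ref{eq:difference}) and~(\ref{eq:block}).
\item If $i = k$ and $b < p$ then $T > \rho_k (b)$, so $U_{k - 1} (b) < V_{k - 1} (b) < 2^{k - 1}$ in the same way.
\item If $i = k$ and $b = p$ then $I'$ has at most one coin, so $T' \leq 2^{k - 1}$.
\end{itemize}
Therefore the graph has an edge from $(i, t_i)$ to $(i', t_{i'})$ whose length is at most the cost of $X$'s coins with levels in $[i', i)$.  These edges form a path from $(k, T)$ to $(j, 0)$ of length at most $\Phi_I (T)$.  By induction on the height of the instance, then, both kinds of query are answered correctly.

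All our numbers have $O (L^2)$ bits, so arithmetic on them takes $L^{O (1)}$ time.  Apart from recursion, each query takes $L^{O (1)}$ time.  A general query makes $O (L^4)$ end queries, each of which makes at most one general query whose height is 0 or smaller by at least $\lambda$.  A general query thus takes $L^{O (L / \lambda)}$ time in all.  An update affects $O (L^3)$ nodes, each with $O (L^2)$ instances, each with at most $2^{\lambda + 1}$ stored thresholds, and each threshold takes $O (L)$ general queries.  The time per update is therefore
\[2^\lambda L^{O (L / \lambda)} = 2^{O \left( \sqrt{L \log L} \right)}\,.\]
Each coin has $O (L^2)$ ancestors and no instance has more thresholds than coins, so we use $\sigma L^{O (1)}$ space.

It remains to recover the code, following Larmore and Hirschberg~\cite{LH90}.  Suppose $m \geq 2$, as otherwise there is nothing to do.  In an optimal code-tree no node is heavier than its parent's sibling, so weights at least double every two steps towards the root and all the codeword lengths $\ell_i$ are at most $L$.  These lengths satisfy $\sum_i 2^{- \ell_i} = 1$, so taking the $\ell_i$ largest coins of each character $i$ gives a set of size $2^L \sum_i (1 - 2^{- \ell_i}) = (m - 1) 2^L$.  Conversely, if a set of that size has $\ell_i$ coins of each character $i$, then $\sum_i (1 - 2^{- \ell_i}) \geq m - 1$.  This is Kraft's inequality, so some prefix-free code has those lengths.  In both directions, dividing the set's cost by $Z^L$ and rounding down gives $\sum_i w_i \ell_i$.  A cheapest set therefore gives the lengths of an optimal code.

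The answer to our final query tells us that code's cost and, in its low digits, the number $r_k$ of coins taken at each level $k$.  We may assume they are the coins of the first $r_k$ characters in order of increasing positive frequency, with ties broken alphabetically.  The character of rank $r$ in that order then has a codeword of length $|\{k : r_k \geq r\}|$, so the characters with each length form an interval of ranks.  We keep the characters in a balanced search tree supporting rank and select and use a canonical code~\cite{SK64}, in which the codewords of each length are consecutive binary numbers.  After each update we tabulate the interval and the first codeword for each of the $L$ lengths.  Encoding or decoding a character then takes one scan of this table and one operation on the tree.  This gives our second result:

\begin{theorem}
\label{thm:upper}
For $\sigma$ non-negative integer frequencies whose sum never exceeds a known bound $n \geq \sigma$, we can deterministically maintain an optimal prefix-free code for the characters with positive frequency, and its cost, in $\sigma \log^{O (1)} n$ space and
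\[2^{O \left( \sqrt{\log n \log \log n} \right)}\]
worst-case time per arbitrary update, which is $\sigma^{o (1)}$ when $n \in \sigma^{O (1)}$.  Encoding or decoding a character takes $O (\log n)$ worst-case time.
\end{theorem}

\noindent
If we restrict the final query to the levels $[L - \ell, L)$, for any integer $\ell$ with $\lg m \leq \ell \leq L$, then the same argument gives a code that is optimal among those with no codeword longer than $\ell$, within the same bounds.

\begin{thebibliography}{99}

\bibitem{AV14}
A.~Abboud and V.~Vassilevska Williams.
Popular conjectures imply strong lower bounds for dynamic problems.
In \emph{Proc.\ 55th Symposium on Foundations of Computer Science (FOCS)}, pages 434--443, 2014.

\bibitem{BSA99}
A.~A. Belal, M.~S. Selim and S.~M. Arafat.
Towards a dynamic optimal alphabetic tree.
DIMACS Technical Report 99-22, 1999.

\bibitem{BDV25}
R.~Bruno, R.~De Prisco and U.~Vaccaro.
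Old and new results on alphabetic codes.
arXiv:2504.05959, 2025.

\bibitem{Fal73}
N.~Faller.
An adaptive system for data compression.
In \emph{Record of the 7th Asilomar Conference on Circuits, Systems and Computers}, pages 593--597, 1973.

\bibitem{Gag21}
T.~Gagie.
Worst-case optimal adaptive alphabetic prefix-free coding.
arXiv:2109.02997.

\bibitem{Gal78}
R.~G. Gallager.
Variations on a theme by Huffman.
\emph{IEEE Transactions on Information Theory}, 24(6):668--674, 1978.

\bibitem{GM59}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings.
\emph{Bell System Technical Journal}, 38(4):933--967, 1959.

\bibitem{GILMN18}
M.~Golin, J.~Iacono, S.~Langerman, J.~I. Munro and Y.~Nekrich.
Dynamic trees with almost-optimal access cost.
In \emph{Proc.\ 26th European Symposium on Algorithms (ESA)}, 2018.

\bibitem{HT71}
T.~C. Hu and A.~C. Tucker.
Optimal computer search trees and variable-length alphabetical codes.
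\emph{SIAM Journal on Applied Mathematics}, 21(4):514--532, 1971.

\bibitem{Huf52}
D.~A. Huffman.
A method for the construction of minimum-redundancy codes.
\emph{Proceedings of the IRE}, 40(9):1098--1101, 1952.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{Knu85}
D.~E. Knuth.
Dynamic Huffman coding.
\emph{Journal of Algorithms}, 6(2):163--180, 1985.

\bibitem{Knu98}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 3: Sorting and Searching}.
Addison-Wesley, 2nd edition, 1998.

\bibitem{LH90}
L.~L. Larmore and D.~S. Hirschberg.
A fast algorithm for optimal length-limited Huffman codes.
\emph{Journal of the ACM}, 37(3):464--473, 1990.

\bibitem{Meh81}
K.~Mehlhorn.
Arbitrary weight changes in dynamic trees.
\emph{RAIRO Informatique th\'eorique}, 15(3):183--211, 1981.

\bibitem{SK64}
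E.~S. Schwartz and B.~Kallick.
Generating a canonical prefix encoding.
\emph{Communications of the ACM}, 7(3):166--169, 1964.

\bibitem{SS26}
M.~Seddighin and S.~Seddighin.
Fully dynamic Huffman coding in truly sublinear time.
arXiv:2612.34503, 2026.

\bibitem{Vit87}
J.~S. Vitter.
Design and analysis of dynamic Huffman codes.
\emph{Journal of the ACM}, 34(4):825--845, 1987.

\bibitem{Wil05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theoretical Computer Science}, 348(2--3):357--365, 2005.

\end{thebibliography}

\end{document}
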